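\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{p,\alpha}}

\begin{document}

\title{The exact exponent in Wiener's lemma with polynomial weights and the decay of dual shift-invariant frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the windows of a shift-invariant frame for $\ell^2(\Z^d)$ are bounded by $(1+|k|)^{-\alpha}$, where $\alpha>d$. The canonical dual windows obey the same bound up to a constant. For a fixed shift parameter and a fixed number of windows we show that, as the lower frame bound $A$ tends to zero, the worst such constant has exact order $A^{-e/2}$, where $e=\max\{\alpha,\,2+d/(2\alpha-d)\}$. For the canonical tight windows the order is $A^{-(e-1)/2}$. More generally, we find the exact exponent of norm-controlled inversion in all Beurling--Sobolev algebras $\ell^p_\alpha(\Z^d)$, $1\le p\le\infty$, $\alpha>d(1-1/p)$, for scalar symbols and for matrix symbols of fixed size. For $p<\infty$ the upper and lower bounds agree up to an arbitrarily small power. The main tool is a level set inequality for curves of Hermitian matrices. As an application we obtain a priori error bounds for the finite section method and for the periodic model.
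\end{abstract}

\noindent Key words: shift-invariant frames, filter banks, Wiener's lemma, norm-controlled inversion, Laurent operators, finite section method.

\section{Introduction}

A filter bank with windows $g_0,\dots,g_{M-1}\in\ell^2(\Z^d)$ and shift parameter $a\in\mathbb N$ is the family
\[
g_{m,n}(k)=g_m(k-an),\qquad k,n\in\Z^d .
\]
It is a \emph{shift-invariant frame} with bounds $0<A\le B$ if the operator $Sf=\sum_{m,n}\langle f,g_{m,n}\rangle g_{m,n}$ satisfies $AI\le S\le BI$. Signals are then reconstructed with the canonical dual windows $\gamma_m=S^{-1}g_m$, and the windows $\phi_m=S^{-1/2}g_m$ generate a tight frame. How large a finite model must be to represent these windows depends on their decay.

Strohmer~\cite{Str} asked for a priori bounds of this kind. For finitely supported windows he derived them from the theorem of Demko, Moss and Smith~\cite{DMS}. For polynomially decaying windows he noted that Jaffard's theorem~\cite{Jaf} gives duals with the same rate of decay, and he left the size of the constant open. The purpose of this paper is to determine how that constant depends on the frame bound.

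The question is a quantitative form of Wiener's lemma. Put
\[
\nn{f}=\big\|\big((1+|k|)^\alpha \hat f(k)\big)_{k\in\Z^d}\big\|_{\ell^p},
\qquad 1\le p\le\infty,\quad \alpha>d(1-1/p).
\]
How large can $\nn{1/f}$ be if $\nn f\le1$ and $|f|\ge\delta$? With $b=d\,|\frac12-\frac1p|$, we show that the answer is $\delta^{-e+o(1)}$, where
\begin{equation}\label{e}
e=\begin{cases}
\max\big\{2+\frac{b}{\alpha-b},\ \alpha+\frac1p\big\},& 2\le p\le\infty,\\[1ex]
\max\big\{2+\frac{b}{\alpha},\ \alpha+b+\frac12\big\},& 1\le p\le2 .
\end{cases}
\end{equation}
For $p=\infty$, the case considered in~\cite{Str}, the order is exactly $\delta^{-e}$. The same holds for inverses and pseudoinverses of matrix functions of fixed size and full row rank.

The two terms in each maximum have different sources. The first comes from rough symbols that are small everywhere, and the second from smooth symbols that nearly vanish on a hypersurface. For $p=\infty$ the dominant term changes at $\alpha=(5+\sqrt{17})/4$ if $d=1$ and at $\alpha=(3+\sqrt5)/2$ if $d=2$. If $p=\infty$ and $d\ge3$, then $e=\alpha$.

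Norm-controlled inversion was studied systematically by Nikolski~\cite{Nik}. In the unweighted Wiener algebra there is no bound for small $\delta$; see~\cite{Ohr} for recent work on that case. El-Fallah, Nikolski and Zarrabi~\cite{ENZ} proved polynomial bounds in scalar Beurling--Sobolev algebras on $\Z$. Bounds for matrix algebras and for other groups are due to Gr\"ochenig and Klotz~\cite{GK}, Samei and Shepelska~\cite{SaS}, and Shin and Sun~\cite{ShS}. For $p=\infty$, the result of~\cite{ShS}, which does not assume shift-invariance, gives the exponent $1+\alpha/\min\{\alpha-d,1\}$, with a logarithmic factor at $\alpha=d+1$. This exceeds $e$ for every $\alpha$, and it tends to infinity as $\alpha\downarrow d$, while $e$ stays bounded. Some individual cases of~\eqref{e} are elementary. To our knowledge the general formula is new even for scalar symbols on $\Z$.

Our proof has two parts. First we show that the resolvent of a Hermitian symbol can vary quickly only on a small set. For real scalar functions, related arguments appear in Maz'ya's multiplicative inequalities~\cite{Maz} and in the theory of composition operators~\cite{BMS}, where one integrates by parts or uses the generalized variation of a derivative. For matrices we use the monotonicity of a trace functional. Then we pass from smoothness to Fourier coefficients by the classical arguments of Bernstein (see~\cite{Kah}) and Hirschman~\cite{Hir}.

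We close this section with notation. We write $\T=\R/\Z$ and $1/p+1/p'=1$. The symbol $|\cdot|$ denotes the maximum norm of a point of $\R^d$ and the operator norm of a matrix, and $\|\cdot\|_q$ is the norm of $L^q(\T^d)$. We use $\nn{\cdot}$ both for sequences and for their Fourier series. Set
\begin{equation}\label{par}
\begin{gathered}
\sigma=\alpha-\frac d{p'}>0,\qquad u=\max\{2,p'\},\qquad v=\min\{2,p'\},\\
s=\sigma+\frac du,\qquad t=\sigma+\frac dv,\qquad
\beta=\max\Big\{\frac ts,\ t-\frac1v\Big\}.
\end{gathered}
\end{equation}
Then $t=s+b$ and $e=1+\beta$. Moreover $t=\alpha$ if $p\ge2$, and $s=\alpha$ if $p\le2$. We let $\beta_+=\beta$ if $p=\infty$, and we let $\beta_+$ be any fixed number larger than $\beta$ if $p<\infty$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d,p,\alpha$, on fixed auxiliary exponents and on the matrix sizes. They do not depend on the symbol or on $\delta$.

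\section{Dual frames and Laurent operators}\label{s:laurent}

Put $r=a^d$. The polyphase matrix of the windows is the $r\times M$ matrix function
\[
F(x)_{j,m}=\sum_{l\in\Z^d}g_m(j+al)\,e^{2\pi i l\cdot x},\qquad j\in\{0,\dots,a-1\}^d .
\]
Clearly $\nn F\asymp\max_m\nn{g_m}$. In these coordinates $S$ is the block Laurent operator with symbol $FF^*$, so the frame condition reads $AI\le FF^*\le BI$. The polyphase matrices of the $\gamma_m$ and of the $\phi_m$ are
\begin{equation}\label{poly}
(FF^*)^{-1}F\qquad\text{and}\qquad (FF^*)^{-1/2}F .
\end{equation}

Estimating $(FF^*)^{-1}$ first would lose powers of $A$. We work instead with the Hermitian symbol
\begin{equation}\label{dil}
D=\begin{bmatrix}0&F\\F^*&0\end{bmatrix}.
\end{equation}
Its nonzero eigenvalues have modulus at least $\sqrt A$. By the singular value decomposition, $(FF^*)^{-\rho}F$ is the upper right block of $\psi(D)$ whenever $\psi(0)=0$ and $\psi(y)=y|y|^{-2\rho}$ at these eigenvalues. This reduces the problem to resolvents of Hermitian symbols.

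\section{Decay of the resolvent of a Laurent operator}\label{s:res}

In this section $r$ denotes an arbitrary fixed matrix size and $0<\delta\le1$. For a Hermitian $r\times r$ matrix $X$ put
\[
Y_X=(X^2+\delta^2)^{-1/4}.
\]
Then $|Y_X|^2\le1/\delta$, and $Y_X(X-i\delta)Y_X$ is unitary. Thus a perturbation $H$ has little effect on $(X-i\delta)^{-1}$ as long as $|Y_XHY_X|$ is small.

\subsection{A level set inequality}

For Hermitian $X,W$ define
\[
\E(X,W)=\tr\big[\big(\arctan(W/\delta)-\arctan(X/\delta)\big)(W-X)\big].
\]

\begin{lemma}\label{l:energy}
We have $\E(X,W)\ge0$. If $|Y_X(W-X)Y_X|\ge\frac12$, then $\E(X,W)\ge\delta/(16r)$.
\end{lemma}

\begin{proof}
Let $x_j$ and $w_k$ be the eigenvalues of $X$ and $W$. Let $\Omega_{jk}$ be the inner products of the corresponding orthonormal eigenvectors, and put $\mu_j=|x_j-i\delta|$ and $\nu_k=|w_k-i\delta|$. The angle $\arctan(w_k/\delta)-\arctan(x_j/\delta)$ has the sign of $w_k-x_j$, and its sine is $\delta(w_k-x_j)/(\mu_j\nu_k)$. Computing the trace in the two eigenbases gives
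\[
\E(X,W)\ge\delta\sum_{j,k}\frac{|w_k-x_j|^2}{\mu_j\nu_k}|\Omega_{jk}|^2=\delta\xi^2,
\]
where $\xi$ is the Hilbert--Schmidt norm of $Y_X(W-X)Y_W$. Since
\[
\sqrt{\nu_k/\mu_j}\le1+\frac{|\nu_k-\mu_j|}{\sqrt{\mu_j\nu_k}}
\le1+\frac{|w_k-x_j|}{\sqrt{\mu_j\nu_k}},
\]
the Hilbert--Schmidt norm of $Y_W^{-1}Y_X$ is at most $\sqrt r+\xi$. Hence $|Y_X(W-X)Y_X|\le\xi(\sqrt r+\xi)$. This is less than $\frac12$ if $\xi<1/(4\sqrt r)$.
\end{proof}

\begin{lemma}\label{l:level}
Let $D$ and $Z$ be Hermitian $r\times r$ matrix functions on $\T$, with $D$ of class $C^1$ and $Z$ Lipschitz. Let $\lambda\ge1$, and suppose that $|D'-Z|\le\eps_r\delta\lambda$ everywhere, where $\eps_r=1/(256r^2)$. Then
\[
\operatorname{meas}\{x\in\T:\ |Y_{D(x)}D'(x)Y_{D(x)}|>\lambda\}
\le\frac{400r^2}{\delta\lambda^2}\int_\T|Z'| .
\]
\end{lemma}

\begin{proof}
Consider the periodic function $\Phi=\tr[\arctan(D/\delta)Z]$. Let $x<y$ and $V=\int_x^y|Z'|$. The difference quotient $(D(y)-D(x))/(y-x)$ lies within $\eps_r\delta\lambda+V$ of $Z(x)$. Also $|Z(y)-Z(x)|\le V$ and $|\arctan|<2$. It follows that
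\begin{equation}\label{incr}
\Phi(y)-\Phi(x)\ge\frac{\E(D(x),D(y))}{y-x}-4r\eps_r\delta\lambda-6rV .
\end{equation}

We may assume that the level set is not empty. Choose a maximal $1/\lambda$-separated subset $x_1,\dots,x_N$ of it. The level set has measure at most $2N/\lambda$, and the arcs $[x_j,x_j+1/\lambda]$ have disjoint interiors.

Put $V_0=\int_\T|Z'|$. On all but at most $4V_0/(\delta\lambda)$ of these arcs we have $V\le\delta\lambda/4$. For such an arc,
\[
|D(x_j+1/\lambda)-D(x_j)-D'(x_j)/\lambda|\le(2\eps_r\delta\lambda+V)/\lambda\le\delta/2 .
\]
Lemma~\ref{l:energy} therefore gives $\E(D(x_j),D(x_j+1/\lambda))\ge\delta/(16r)$.

Now sum~\eqref{incr} over the $N$ arcs and the at most $N$ gaps between them. The left sides add up to zero, and $\E\ge0$ in every term. Hence
\[
\frac{\delta\lambda}{16r}\Big(N-\frac{4V_0}{\delta\lambda}\Big)\le8r\eps_r\delta\lambda N+6rV_0 .
\]
Since $8r\eps_r=1/(32r)$, we get $N\le200r^2V_0/(\delta\lambda)$.
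\end{proof}

\subsection{Approximation of the resolvent by polynomials}

We will need $v<u$. If $p=2$, we therefore replace $u$, for the rest of Section~\ref{s:res}, by a number in $(2,4]$ close to $2$, and we put $s=\sigma+d/u$ with this value. In all cases $s+b\le t$.

Fix a number $w$ with
\[
tv\le w<su .
\]
This is possible because $tv=\sigma v+d$ and $su=\sigma u+d$; for $p=1$ we have $su=\infty$. Note that $w>d$ and $w>s$. Put
\begin{equation}\label{Lam}
q=\max\{w/s,\ w-1\}>1,\qquad \Lambda=\delta^{-q/w},\qquad\text{so that}\quad \Lambda^s\ge1/\delta .
\end{equation}

Call $D$ \emph{admissible} if it is a Hermitian $r\times r$ matrix function on $\T^d$ with $\nn D\le1$. Restricting the Fourier coefficients to a symmetric set preserves admissibility. Let $D_0=\hat D(0)$, and for $j\ge1$ let $D_j$ be the part of $D$ with frequencies $2^{j-1}\le|k|<2^j$. Let $\partial$ denote the derivative in any one coordinate. Then
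\begin{equation}\label{blocks}
\|\partial^lD_j\|_\varrho\lesssim2^{j(l-s_\varrho)},\qquad
s_\varrho=\sigma+\frac d{\max\{\varrho,u\}},\qquad 1\le\varrho\le\infty .
\end{equation}
For $\varrho\ge u$ this follows from the inequalities of Hausdorff--Young and H\"older. For $\varrho<u$ it follows from $\|\cdot\|_\varrho\le\|\cdot\|_u$. We also have
\begin{equation}\label{qs}
qs_q\ge w,\qquad\text{with strict inequality if }q>w/s .
\end{equation}
Indeed, $s_q=s$ if $q\le u$, while $qs_q=\sigma q+d>su>w$ if $q>u$.

\begin{proposition}\label{p:level}
Let $D$ be admissible with frequencies in $|k|\le K$, where $K\ge1$. For a fixed integer $m\ge3$ put
\[
\mu=\max\Big\{|Y_D\,\partial D\,Y_D|,\ \max_{2\le l<m}(|\partial^lD|/\delta)^{1/l}\Big\}.
\]
Then $\operatorname{meas}\{x\in\T^d:\mu(x)>\lambda\}\lesssim\delta^{-q}\lambda^{-w}=(\Lambda/\lambda)^w$ for all $\lambda\ge K$.
\end{proposition}

\begin{proof}
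Write $D=\sum_{j=0}^JD_j$ with $2^J\le2K$.

We begin with the derivatives of order $l\ge2$. The number $w/q=\min\{s,w/(w-1)\}$ is less than $2$, because $s\ge2$ implies $w>2$. By~\eqref{blocks} and~\eqref{qs},
\[
\lambda^{-l}\|\partial^lD\|_q\lesssim\sum_{j\le J}(2^j/\lambda)^2\,2^{-jw/q}\lesssim\lambda^{-w/q}.
\]
Chebyshev's inequality gives $\operatorname{meas}\{|\partial^lD|>\delta\lambda^l\}\lesssim\delta^{-q}\lambda^{-w}$.

For the first derivative, let $\omega_j>0$ satisfy $\sum_j\omega_j\le1$, and put $\eta_j=c\,\delta\lambda\omega_j$. Fix real linear coordinates on the Hermitian matrices. Define $Z_j$ by applying the map $y\mapsto\operatorname{sign}(y)(|y|-\eta_j)_+$ to each coordinate of $\partial D_j$. If $c=c(r)$ is small, then $Z=\sum_jZ_j$ satisfies $|\partial D-Z|\le\eps_r\delta\lambda$. For every $1\le\varrho<\infty$ we have
\[
|\partial Z_j|\lesssim|\partial^2D_j|\,(|\partial D_j|/\eta_j)^{\varrho-1}\quad\text{a.e.}
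\]
H\"older's inequality and~\eqref{blocks} give
\begin{equation}\label{Tj}
T_j:=\frac{\|\partial Z_j\|_1}{\delta\lambda^2}
\lesssim\omega_j^{1-\varrho}\,\delta^{-\varrho}\lambda^{-\varrho-1}\,2^{j(1+\varrho-\varrho s_\varrho)} .
\end{equation}
Apply Lemma~\ref{l:level} on each circle in the direction of $\partial$, and integrate over the other variables. It remains to choose the $\omega_j$ so that $\sum_jT_j\lesssim\delta^{-q}\lambda^{-w}$.

\emph{Case $w-1>w/s$.} Take $\varrho=q=w-1$. The exponent $1+q-qs_q$ is negative by~\eqref{qs}, so $\omega_j\asymp(1+j)^{-2}$ will do.

\emph{Case $w-1<w/s$.} Take $\varrho=q=w/s<u$ and $\omega_j\asymp(1+J-j)^{-2}$. The exponent is now $1+q-w>0$. The sum is $\lesssim\delta^{-q}\lambda^{-q-1}K^{1+q-w}\le\delta^{-q}\lambda^{-w}$.

\emph{Case $w-1=w/s$.} Here $s>1$ and $1<q<u$. Put $y_j=2^{j(1-s)}/(\delta\lambda)$. For finite $\varrho\in[1,u]$, inequality~\eqref{Tj} reads
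\[
T_j\lesssim\omega_j^{1-\varrho}\,y_j^{\varrho-q}\,\delta^{-q}\lambda^{-w}.
\]
Use $\varrho=1$ when $y_j\ge1$ and a fixed $\varrho\in(q,u)$ when $y_j<1$. Take $\omega_j\asymp(1+|\log y_j|)^{-2}$. The $y_j$ form a geometric progression with ratio $2^{1-s}<1$, so the factors $\omega_j^{1-\varrho}y_j^{\varrho-q}$ have a bounded sum.
\end{proof}

Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ for $|y|\le\frac14$ and $0$ for $|y|\ge\frac12$. For real $n>0$ let $V_n$ be the Fourier multiplier $\chi(k/n)$. These operators are uniformly bounded on $L^1$ and on $L^\infty$. Fix also $\theta\in(0,1)$ with $\theta su\ge w$. For admissible $D$ and $n\ge\Lambda$ define
\[
K=\Lambda(n/\Lambda)^\theta,\qquad D^{(n)}=\sum_{|k|\le K}\hat D(k)e^{2\pi ik\cdot x},
\]
\[
G=\delta(D-i\delta)^{-1},\qquad G_n=\delta(D^{(n)}-i\delta)^{-1},\qquad \Pi_n=V_nG_n .
\]
Then $|G|\le1$, $|G_n|\le1$ and $|\Pi_n|\lesssim1$.

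\begin{proposition}\label{p:approx}
For $n\ge\Lambda$ we have $\|G_n-\Pi_n\|_1\lesssim(\Lambda/n)^w$.
\end{proposition}

\begin{proof}
Choose an integer $m\ge3$ with $m(1-\theta)\ge w$. Then $m>w$ and $(K/n)^m\le(\Lambda/n)^w$.

We use Jackson's theorem in the following form~\cite[Ch.~5]{Tim}. The $L^1$ distance from a function to the polynomials with frequencies $|k|\le n/4$ is bounded by a constant times the supremum of the $L^1$ norms of its $m$-th differences in the coordinate directions, with steps $|h|\le1/n$. Since $V_n$ reproduces these polynomials, it suffices to estimate such a difference of $G_n$.

Fix a direction, and let $T_x(y)=\sum_{l<m}\partial^lD^{(n)}(x)y^l/l!$ be the Taylor polynomial at $x$. It is Hermitian for real $y$. Put $R_x(y)=\delta(T_x(y)-i\delta)^{-1}$. By the resolvent identity, the $m$-th difference of $G_n$ at $x$ and that of $R_x$ at $0$ differ in $L^1(dx)$ by
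\[
\lesssim\delta^{-1}n^{-m}\|\partial^mD^{(n)}\|_1\lesssim\delta^{-1}K^{-s}(K/n)^m\le(K/n)^m .
\]

Let $\mu$ be the function of Proposition~\ref{p:level} for $D^{(n)}$, and let $Y=Y_{D^{(n)}(x)}$. For complex $y$ with $|y|\le1/(4\mu(x))$ we have
\[
|Y(T_x(y)-T_x(0))Y|\le e^{1/4}-1<\tfrac12 .
\]
Hence $R_x$ is analytic and bounded by $2$ on this disc. It is also bounded by $1$ on $\R$. By Cauchy's estimates its $m$-th difference is $\lesssim\min\{1,\mu(x)/n\}^m$. Finally, Proposition~\ref{p:level} gives
\[
\int_{\T^d}\min\{1,\mu/n\}^m\lesssim\Big(\frac Kn\Big)^m+n^{-m}\int_K^n\lambda^{m-1}\Big(\frac\Lambda\lambda\Big)^wd\lambda
\lesssim\Big(\frac\Lambda n\Big)^w.\qedhere
\]
\end{proof}

\subsection{The resolvent estimate}

For a bounded scalar function $f$ put
\[
\tau_n(f)=\Big(\sum_{|k|>n}|\hat f(k)|^2\Big)^{1/2},\qquad
[f]=\|f\|_\infty+\sup_{n>0}\,(n/\Lambda)^{w/2}\tau_n(f).
\]
The values $n<\Lambda$ contribute at most $\|f\|_\infty$ to the supremum. Note also that $[V_nf]\lesssim[f]$.

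\begin{lemma}\label{l:mult}
(i) If $\|f_j\|_\infty\le1$ for $j=1,\dots,l$, then $[f_1\cdots f_l]\le C_0^l\max_j[f_j]$, where $C_0$ depends only on $d$ and $w$.

\noindent(ii) Convolution with $\hat f$ has norm $\lesssim\Lambda^b[f]$ on $\ell^p(\Z^d)$.
\end{lemma}

\begin{proof}
(i) The product of the $V_{n/l}f_j$ has frequencies in $|k|\le n$. Replacing one factor at a time shows that
\[
\tau_n(f_1\cdots f_l)\le l\,C^l\max_j\tau_{n/(4l)}(f_j)\le l\,C^l(4l\Lambda/n)^{w/2}\max_j[f_j].
\]
(ii) Since $w>d$, the Cauchy--Schwarz inequality on $|k|\le\Lambda$ and on the shells $2^j\Lambda<|k|\le2^{j+1}\Lambda$ gives $\|\hat f\|_{\ell^1}\lesssim\Lambda^{d/2}[f]$. This bounds the norm on $\ell^1$ and on $\ell^\infty$. The norm on $\ell^2$ is $\|f\|_\infty$. Now apply the Riesz--Thorin theorem.
\end{proof}

\begin{theorem}\label{t:res}
If $D$ is admissible and $0<\delta\le1$, then
\[
\nn{(D-i\delta)^{-1}}\lesssim\delta^{-1-\beta_+}.
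\]
\end{theorem}

\begin{proof}
Take $w=tv$ if $p=\infty$, and $w$ slightly larger than $tv$ otherwise. We show that
\begin{equation}\label{goal}
\nn G\lesssim\Lambda^t=\delta^{-qt/w}.
\end{equation}
This proves the theorem. Indeed, $qt/w=\beta$ if $p=\infty$. If $p<\infty$, then $qt/w\to\beta$ as $w\downarrow tv$, where for $p=2$ we also let $u\downarrow2$.

Split $\Z^d$ into the ball $|k|<2\Lambda$ and the shells
\[
\Sigma_n=\{k:\ 2n\le|k|<4n\},\qquad n=\Lambda,2\Lambda,4\Lambda,\dots
\]
For any function $E$, the weighted $\ell^p$ norm of $\hat E$ on $|k|<4n$ is $\lesssim n^t\|E\|_v$. This follows from the Hausdorff--Young inequality if $p\ge2$, and from H\"older's inequality and Parseval's identity if $p\le2$. In particular the ball contributes $\lesssim\Lambda^t$ to~\eqref{goal}. On the shells we use two facts.
\begin{itemize}
\item[(a)] Suppose $\|E_n\|_v^v\lesssim(\Lambda/n)^w$. Then the sequence equal to $\hat E_n$ on each $\Sigma_n$ has weighted norm $\lesssim\Lambda^t$. Indeed, $\Sigma_n$ contributes $\lesssim\Lambda^t(\Lambda/n)^{w/v-t}$, and $w/v>t$ unless $p=\infty$.
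\item[(b)] Suppose $f_n$ has frequencies in $|k|\le n$, and convolution with $\hat f_n$ has norm $\lesssim\Lambda^b$ on $\ell^p$. Then the sequence equal to $\widehat{f_nh}$ on each $\Sigma_n$ has weighted norm $\lesssim\Lambda^b\nn h$. Indeed, only the coefficients of $h$ with $n\le|k|\le5n$ affect $\Sigma_n$.
\end{itemize}
We also note that $\Lambda^b/\delta\le\Lambda^{b+s}\le\Lambda^t$.

\medskip\noindent\emph{Case $p\ge2$.} Put $H=(D-D^{(n)})/\delta$. By~\eqref{blocks} and~\eqref{Lam},
\begin{equation}\label{H}
\|H\|_u^u\lesssim(\Lambda/K)^{su}\le(\Lambda/n)^w .
\end{equation}
The resolvent identity gives $|G-G_n|\le\min\{2,|H|\}$ and
\[
G=G_n-G_nHG_n+G_nH(G_n-G).
\]
Therefore $G=\Pi_n-\Pi_nH\Pi_n+E_n$, where
\[
|E_n|\lesssim|G_n-\Pi_n|\,(1+|H|)+\min\{|H|,|H|^2\}.
\]
We have $1<u/v\le2$, and $G_n-\Pi_n$ is bounded. Young's inequality thus gives $|E_n|^v\lesssim|G_n-\Pi_n|+|H|^u$. By Proposition~\ref{p:approx} and~\eqref{H}, fact (a) applies to $E_n$. The polynomial $\Pi_n$ has no frequencies in $\Sigma_n$.

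It remains to treat $\Pi_nH\Pi_n$. Since $K\le n$, it has the same coefficients on $\Sigma_n$ as $\Pi_n(D/\delta)\Pi_n$. Each entry of this matrix is a sum of $r^2$ terms $f_nh$, where $h$ is an entry of $D/\delta$ and $f_n$ is a product of two entries of $\Pi_n$. We check that (b) applies. For $p=2$ this is clear because $f_n$ is bounded. For $p>2$ we have $u=2$, and so
\[
\|G-\Pi_n\|_2\le\|H\|_2+\|G_n-\Pi_n\|_2\lesssim(\Lambda/n)^{w/2}\qquad\text{for all }n\ge\Lambda .
\]
Thus the entries of $G$ satisfy $[\,\cdot\,]\lesssim1$, for every admissible symbol. Applied to $D^{(n)}$, this gives the same bound for the entries of $G_n$, and hence for those of $\Pi_n$. By Lemma~\ref{l:mult}, fact (b) applies. The contribution is $\lesssim\Lambda^b/\delta\le\Lambda^t$.

\medskip\noindent\emph{Case $p<2$.} Here $v=2$, $u=p'$ and $s=\alpha$. Let $\eps\in(0,1)$ be a constant to be chosen. Put
\[
c_k=(1+|k|)^\alpha|\hat D(k)|,\qquad z_k=(1+|k|)^{-\alpha}/\delta,
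\]
so that $\sum_kc_k^p\le1$ and $|\hat D(k)|/\delta=c_kz_k$. Write $D=\tilde D+\delta H$, where $\delta H$ contains the coefficients with $z_k<\eps c_k^{p-1}$. For $p=1$ we read $c_k^0=1$. Then $\tilde D$ is admissible, and
\[
\sum_k|\hat H(k)|\le\eps,\qquad\nn H\le1/\delta .
\]

If $p>1$, the coefficients that remain in $\tilde D$ satisfy
\[
(c_kz_k)^2\le\eps^{2-p'}z_k^{p'}c_k^p .
\]
If $p=1$, this holds with any finite number $\ge2$ in place of $p'$, and we take one that is at least $w/(\theta s)$. For $|k|>K$ we have $z_k\le(\Lambda/K)^s=(\Lambda/n)^{\theta s}$. Summing, we obtain
\[
\delta^{-2}\|\tilde D-\tilde D^{(n)}\|_2^2\le C_\eps(\Lambda/n)^w .
\]
By the resolvent identity and Proposition~\ref{p:approx}, the entries of $\tilde G=\delta(\tilde D-i\delta)^{-1}$ satisfy $[\,\cdot\,]\le C_\eps$. They are bounded by $1$.

Now expand $G=\sum_{l\ge0}(-\tilde GH)^l\tilde G$. Each entry of the $l$-th term is a sum of $r^{2l}$ products $fh$, where $f$ is a product of $l+1$ entries of $\tilde G$ and $h$ is a product of $l$ entries of $H$. Lemma~\ref{l:mult}(i) gives $[f]\le C_\eps C_0^{l+1}$. For $l=0$ we have $h=1$. For $l\ge1$, the inequality $(1+|\sum_jk_j|)^\alpha\le l^\alpha\sum_j(1+|k_j|)^\alpha$ and Young's inequality give
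\[
\|h\|_\infty\le\eps^l,\qquad\nn h\le l^{\alpha+1}\eps^{l-1}/\delta .
\]
On $\Sigma_n$ write $fh=(V_nf)h+(f-V_nf)h$. Apply (b) to the first term and (a) to the second. Together with the estimate on the ball, this gives
\[
\nn{fh}\lesssim[f]\big(\Lambda^b\nn h+\Lambda^t\|h\|_\infty\big).
\]
The constant $C_0$ does not depend on $\eps$, so we may fix $\eps<1/(2r^2C_0)$. Summing over $l$ proves~\eqref{goal}.
\end{proof}

\section{Decay of dual and tight frames}

From here on $u$ and $s$ again have the values~\eqref{par}.

\begin{theorem}\label{t:upper}
Let $F$ be an $r\times M$ matrix function with $\nn F\le1$ and $FF^*\ge\delta^2I$, where $0<\delta\le1$. Then
\[
\nn{(FF^*)^{-1}F}\lesssim\delta^{-1-\beta_+},\qquad
\nn{(FF^*)^{-1/2}F}\lesssim\delta^{-\beta_+}.
\]
In particular, $\nn{F^{-1}}\lesssim\delta^{-1-\beta_+}$ if $F$ is square.
\end{theorem}

\begin{proof}
Let $D$ be as in~\eqref{dil}. Then $\nn D\le2$, and $\|D\|_\infty\le C$ because $\sigma>0$. After shifting and scaling $D$, Theorem~\ref{t:res} gives
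\[
\nn{(D-z)^{-1}}\lesssim|\im z|^{-1-\beta_+}
\]
for non-real $z$ in any fixed bounded set.

Fix an integer $m>\beta_++1$, and let $0<h\lesssim1$. Let $\psi$ be smooth and supported in $[-2h,2h]$, with $|\psi^{(l)}|\lesssim h^{-l}$ for $l\le m+1$. Choose a smooth compactly supported function $\chi_1$ that equals $1$ near $0$, and put
\[
\Psi(x+iy)=\chi_1(y/h)\sum_{l\le m}\psi^{(l)}(x)(iy)^l/l! .
\]
Then $\Psi$ is supported in $|x|,|y|\lesssim h$, and $|\bar\partial\Psi|\lesssim|y|^mh^{-m-1}$. The Dynkin--Helffer--Sj\"ostrand formula~\cite[Ch.~2]{Dav} states that
\[
\psi(D)=\frac1\pi\iint\bar\partial\Psi(z)\,(D-z)^{-1}\,dx\,dy .
\]
By Minkowski's inequality, $\nn{\psi(D)}\lesssim h^{-\beta_+}$.

Let $\rho\in\{\frac12,1\}$. On $\delta\le|y|\le C$, a dyadic partition of unity gives $y|y|^{-2\rho}=\sum_hh^{1-2\rho}\psi_h(y)$. Here $h$ runs over the numbers $2^j\delta\lesssim1$ with $j\ge0$, and each $\psi_h$ is of the above type and vanishes near $0$. By Section~\ref{s:laurent},
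\[
\nn{(FF^*)^{-\rho}F}\lesssim\sum_hh^{1-2\rho-\beta_+}\lesssim\delta^{1-2\rho-\beta_+}.
\]
If $F$ is square, then $F^{-1}$ is the adjoint of $(FF^*)^{-1}F$.
\end{proof}

These exponents are attained by scalar symbols. The first example below is the usual geometric series (compare~\cite{GK}), with an additional phase when $p<2$. The other two rest on Rudin--Shapiro signs and on lacunary dilations, both standard devices in the study of absolutely convergent Fourier series~\cite{Kah}.

\begin{theorem}\label{t:lower}
Let $\beta_-=\beta$ if $p\ge2$, and let $\beta_-<\beta$ be arbitrary if $p<2$. For every sufficiently small $\delta$ there is a smooth scalar function $f$ with
\[
\nn f\le1,\qquad|f|\ge\delta,\qquad\nn{1/f}\gtrsim\delta^{-1-\beta_-}.
\]
If $p=\infty$, we can also arrange that $\nn{f/|f|}\gtrsim\delta^{-\beta}$.
\end{theorem}

\begin{proof}
By scaling it suffices to achieve $\nn f\lesssim1$.

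For $p<2$ we use the expansion $e^{i\lambda\cos2\pi y}=\sum_li^lJ_l(\lambda)e^{2\pi ily}$. Parseval's identity gives $\sum_lJ_l(\lambda)^2=1$ and $\sum_ll^2J_l(\lambda)^2=\lambda^2/2$. Stationary phase gives $|J_l(\lambda)|\lesssim\lambda^{-1/2}$ for $|l|\le0.9\lambda$. So for large $\lambda$ the terms with $1\le|l|\le0.9\lambda$ carry at least one third of the first sum. Consequently
\begin{equation}\label{bessel}
\Big(\sum_{1\le|l|\le\lambda}|J_l(\lambda)|^p\Big)^{1/p}\gtrsim\lambda^{1/p-1/2}.
\end{equation}

\emph{The exponent $t-1/v$.} Let $\varphi=0$ if $p\ge2$, and $\varphi(x)=\sum_{j=2}^d\cos2\pi x_j$ if $p<2$. Put
\[
f=1-(1-\delta)e^{2\pi ix_1+i\varphi},\qquad\text{so that}\qquad
1/f=\sum_{n\ge0}(1-\delta)^ne^{2\pi inx_1}e^{in\varphi}.
\]
Keep only the terms with $1/\delta\le n\le2/\delta$. If $p\ge2$, they give $\nn{1/f}\gtrsim\delta^{-\alpha-1/p}$. If $p<2$, they give $\nn{1/f}\gtrsim\delta^{-\alpha-1/p-(d-1)(1/p-1/2)}$ by~\eqref{bessel}. In both cases the power of $1/\delta$ is $1+t-1/v$.

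Now let $p=\infty$ and $R=\nn{f/|f|}\gtrsim1$. The unimodular function $f/|f|$ depends only on $x_1$. It lies within $\frac14$ of a Fourier partial sum of degree $n\asymp R^{1/(\alpha-1)}$. For small $\delta$ its values at $x_1=0$ and $x_1=\delta$ differ by more than $1$. Bernstein's inequality gives $n\delta\gtrsim1$, that is, $R\gtrsim\delta^{-(\alpha-1)}$. Here $\alpha-1=t-1/v$.

\emph{The exponent $t/s$ for $p\ge2$.} Let $L\asymp\delta^{-1/s}$ be a power of two. Products of Rudin--Shapiro polynomials provide signs $\eps_l$, $l\in\{0,\dots,L-1\}^d$, such that $|\sum_l\eps_le^{2\pi il\cdot y}|\le(2L)^{d/2}$ for all $y$. Fix a real nonzero $\eta\in C_c^\infty((0,1)^d)$, and put
\[
U(x)=\sum_l\eps_l\,\eta(Lx-l),\qquad f=\delta(U+i).
\]
Then $|\hat U(k)|\lesssim L^{-d/2}|\hat\eta(k/L)|$. Hence $\nn U\lesssim L^{\alpha-d/2+d/p}=L^s$ and $\nn f\lesssim1$. On the other hand,
\[
-\delta\im(1/f)=(1+U^2)^{-1},\qquad\im(f/|f|)=(1+U^2)^{-1/2}.
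\]
The signs cancel in $U^2$, so each right side is a fixed nonconstant periodic function evaluated at $Lx$. Each therefore has a Fourier coefficient of fixed nonzero size at a frequency $|k|\ge L$. This gives $\delta\nn{1/f}\gtrsim L^\alpha$ and $\nn{f/|f|}\gtrsim L^\alpha$, where $L^\alpha\asymp\delta^{-t/s}$.

\emph{The exponent $t/s$ for $p<2$.} Fix an integer $J\ge1$; constants may now depend on $J$. Choose an integer $Q\asymp\delta^{-1/(J\alpha+1)}$ and put
\[
U(x)=\frac Q{10}\sum_{\nu=1}^d\sum_{j=0}^J\cos(2\pi Q^jx_\nu).
\]
Then $\nn U\lesssim Q^{J\alpha+1}\asymp1/\delta$.

Truncate each of the $d(J+1)$ factors of $e^{iU}$ to the indices $|l|<Q/2$. Since $|J_l(\lambda)|\le(\lambda/2)^{|l|}/|l|!$, this changes $e^{iU}$ by an amount whose norm is exponentially small in $Q$. In each variable the frequencies $\sum_jl_jQ^j$ of the truncated product are distinct. They have modulus at least $Q^J/2$ when $l_J\ne0$. By~\eqref{bessel},
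\[
\nn{e^{iU}}\gtrsim Q^{J\alpha+(J+1)b}.
\]
We have $e^{iU}=\frac1{2\pi i}\oint e^{iz}(z-U)^{-1}dz$, where the contour runs at distance $1$ from the range of $U$ and has length $\lesssim Q$. Hence $\nn{(z-U)^{-1}}\gtrsim Q^{J\alpha+(J+1)b-1}$ for some $z$ on the contour. The function $f=\delta(z-U)$ satisfies $\nn f\lesssim1$, $|f|\ge\delta$ and
\[
\nn{1/f}\gtrsim\delta^{-1-\beta_J},\qquad\beta_J=\frac{J\alpha+(J+1)b-1}{J\alpha+1}.
\]
As $J\to\infty$, we have $\beta_J\to(\alpha+b)/\alpha=t/s$.
\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} prove formula~\eqref{e}. For frames they give the following answer to the question in~\cite{Str}.

\begin{theorem}\label{t:main}
Fix $d,a\ge1$, $M\ge a^d$, $1\le p\le\infty$ and $\alpha>d/p'$, and let $e$ be given by~\eqref{e}. Consider all shift-invariant frames with shift parameter $a$, with $M$ windows satisfying $\nn{g_m}\le1$, and with lower frame bound $A$. Let $C_{\rm dual}(A)$ and $C_{\rm tight}(A)$ be the suprema of $\max_m\nn{\gamma_m}$ and $\max_m\nn{\phi_m}$ over these frames. Then the following holds as $A\to0$.

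\noindent(i) If $p=\infty$, then $C_{\rm dual}(A)\asymp A^{-e/2}$ and $C_{\rm tight}(A)\asymp A^{-(e-1)/2}$.

\noindent(ii) If $p<\infty$, then $C_{\rm dual}(A)=A^{-e/2+o(1)}$ and $C_{\rm tight}(A)\le A^{-(e-1)/2+o(1)}$.
\end{theorem}

\begin{proof}
The upper bounds follow from~\eqref{poly} and Theorem~\ref{t:upper} with $\delta\asymp\sqrt A$.

For the lower bounds take $F=c\,[\,fI_r\ \ 0\,]$, with $f$ from Theorem~\ref{t:lower}. Choose the constant $c>0$ so that $\nn{g_m}\le1$, and put $\delta=\sqrt A/c$. The matrices~\eqref{poly} are then $c^{-1}[\,\bar f^{-1}I_r\ \ 0\,]$ and $[\,(f/|f|)I_r\ \ 0\,]$.
\end{proof}

\section{Rates of convergence for the finite section method and the periodic model}

We now return to finite models. Let $P_N$ be the restriction to $|k|\le N$. The finite section dual $\gamma_m^{(N)}$ of~\cite{Str} is the solution of $P_NSP_N\gamma_m^{(N)}=P_Ng_m$ in the range of $P_N$.

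For the periodic model let $N$ be a multiple of $a$. Following Janssen~\cite{Jan}, we use the windows $\sum_jg_m(\cdot+Nj)$ on $(\Z/N\Z)^d$. Let $\gamma_m^{[N]}$ be their canonical duals, placed on the cube $[-N/2,N/2)^d$ and extended by zero.

\begin{corollary}\label{c:rate}
Let $\{g_{m,n}\}$ be a shift-invariant frame with $\nn{g_m}\le1$ and lower frame bound $A\le1$.

\noindent(i) For all $N\ge1$,
\[
\|\gamma_m-\gamma_m^{(N)}\|_{\ell^2}\lesssim A^{-1-\beta_+/2}N^{-s}.
\]
(ii) If $p=\infty$, then for all multiples $N$ of $a$,
\[
\|\gamma_m-\gamma_m^{[N]}\|_{\ell^\infty}\lesssim A^{-e/2}N^{-\alpha}.
\]
No approximations supported in $[-N/2,N/2)^d$ satisfy this bound, for all such frames and all such $N$, with $o(A^{-e/2})$ in place of $A^{-e/2}$.
\end{corollary}

\begin{proof}
(i) Since $S\gamma_m=g_m$, the vector $\gamma_m^{(N)}$ is the orthogonal projection of $\gamma_m$ onto the range of $P_N$ for the inner product $\langle S\,\cdot\,,\cdot\rangle$. Hence
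\[
\|\gamma_m-\gamma_m^{(N)}\|_{\ell^2}\le(\|S\|/A)^{1/2}\|\gamma_m-P_N\gamma_m\|_{\ell^2}.
\]
Here $\|S\|\lesssim1$, and the last norm is $\lesssim N^{-s}\nn{\gamma_m}$ by H\"older's inequality. Now use Theorem~\ref{t:upper}.

(ii) The polyphase matrix of the periodized windows is $F$ sampled on $(a/N)\Z^d$. By~\eqref{poly}, these windows generate a frame whose duals are the periodizations of the $\gamma_m$. The error is therefore $|\sum_{j\ne0}\gamma_m(k+Nj)|$ inside the cube and $|\gamma_m(k)|$ outside. Both are $\lesssim N^{-\alpha}\|\gamma_m\|_{\infty,\alpha}$ because $\alpha>d$.

Conversely, suppose that approximations supported in the cubes have error at most $RN^{-\alpha}$ for all $N$. Then $|\gamma_m(k)|\lesssim R|k|^{-\alpha}$ for $|k|>a$. We also have $|\gamma_m(k)|\le A^{-1/2}$ for all $k$. Thus $C_{\rm dual}(A)\lesssim R+A^{-1/2}$. Since $e>1$, Theorem~\ref{t:main} gives $R\gtrsim A^{-e/2}$ for small $A$.
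\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] For $d=1$ and $p=\infty$, the $\ell^2$ rate in Corollary~\ref{c:rate}(i) is $N^{1/2-\alpha}$, and this rate cannot be improved. Take $a=M=1$, $\gamma(0)=1$ and $\gamma(k)=\eps|k|^{-\alpha}$ for $k\ne0$, with $\eps$ small, and let $g$ be the dual of $\gamma$. The tail of $\gamma$ alone has norm $\asymp N^{1/2-\alpha}$. The rate $N^{-\alpha}$ stated in Theorem~3.5(iv) of the preprint version of~\cite{Str} needs this correction.
\item[(ii)] We do not claim that the power of $A$ in Corollary~\ref{c:rate}(i) is optimal. For $p<\infty$, Theorem~\ref{t:main} leaves room for logarithmic or other subpolynomial factors. We have not computed the constants, and they depend on $a$ and $M$.
\end{itemize}

\end{document}
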